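# Soft-Deep Boltzmann Machines as Nearest-Point Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiwaki proved that a soft-deep Boltzmann machine (sDBM) with $L$ hidden layers of $M\le N_{\rm vis}$ units can have a hard-min free energy with $2^{ML}$ linear regions, one for each hidden configuration. We give a direct proof. Read the hidden layers as the successive binary digits of a point $\mathbf c$ in the visible space, and take the energy $\|\mathbf v-\mathbf c\|^2-\|\mathbf v\|^2$. This is an sDBM energy, and each hidden configuration is the only minimizer at its own point. The argument needs no recursive construction, no induction, no computation of tangent lines, and no reduction to a single visible unit. It also covers layers of unequal widths, and we show that the condition on the widths is necessary.

## 1 Introduction

A distributed representation can distinguish exponentially many parts of an input space by combining a modest number of features [1]. For feedforward networks with piecewise linear activations, this ability has been measured by counting linear regions [2, 3]. For restricted Boltzmann machines (RBMs), the analogous objects are the regions on which a given hidden configuration is the most probable one [4, 5].

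Can a layered Boltzmann machine (BM) give every hidden configuration a region of its own? Kiwaki [6] studied this question by counting the linear regions of an approximate free energy, and called the count the *number of effective mixtures*. For deep Boltzmann machines (DBMs) [7], the count is bounded in terms of the first hidden layer alone. The main theorem of [6], Theorem 11 there, says that the answer is yes at every depth once all pairs of layers may be connected.

The proof in [6], which is the only earlier proof known to us, has four stages. A recursive algorithm builds a machine with one visible unit. An induction that tracks slopes, intercepts and points of tangency shows that its energy lines are tangent to a parabola. Strict concavity then puts every line on the lower envelope. Independent copies of the machine are finally combined, and their numbers of regions are multiplied.

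In this paper, we replace these stages by one formula for the energy. First, we prove the theorem from two facts: binary expansions of a fixed length are unique, and a squared distance vanishes only between equal points. Second, since the proof allows unequal widths, we determine exactly which layer widths attain the bound. Finally, we show that the nonzero weights can all have nearly the same magnitude.

The ingredients are classical. Tank and Hopfield [8] used a squared reconstruction error as the energy of a network, both for decomposing vector signals and, with binary place values, for analog-to-digital conversion. The correspondence between nearest-point cells and envelopes of affine functions is the lifting construction of Edelsbrunner and Seidel [9]. Our network is Kiwaki's up to normalization (Section 4.1). What we add is the observation that writing it in the Tank–Hopfield form makes the theorem immediate. Our proofs use no result from these works.

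## 2 Soft-Deep BMs

We follow the notation of [6]. An sDBM has a visible layer $\mathbf v=\mathbf x^{(0)}$ with $N_0=N_{\rm vis}$ units, and hidden layers $\mathbf h^{(k)}=\mathbf x^{(k)}\in\{0,1\}^{N_k}$ for $1\le k\le L$. We write $\mathcal H=(\mathbf h^{(1)},\dots,\mathbf h^{(L)})$ and $N_{\rm hid}=N_1+\dots+N_L$. The energy is

$$
E(\mathbf v,\mathcal H)=-\sum_{0\le l<k\le L}\sum_{i=1}^{N_k}\sum_{j=1}^{N_l}x^{(k)}_iW^{(k,l)}_{i,j}x^{(l)}_j-\sum_{k=0}^{L}\sum_{i=1}^{N_k}b^{(k)}_ix^{(k)}_i,\tag{1}
$$

with arbitrary real weights and biases. Thus the sDBM energies are exactly the linear combinations of single units and of products of two units from different layers.

## 3 Counting the Effective Mixtures of a BM

This section recalls the measure, gives the construction and states the theorem. All proofs are in Appendix A.

### 3.1 Hard-min Free Energy

As in [6], the visible vector ranges over real values when regions are counted.

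**Definition 1.** The *hard-min free energy* is $\hat F(\mathbf v)=\min_{\mathcal H}E(\mathbf v,\mathcal H)$ for $\mathbf v\in\mathbb R^{N_0}$. A *linear region* is a maximal nonempty connected open set on which $\hat F$ is affine. The *number of effective mixtures* is the number of linear regions.

Each $E(\cdot,\mathcal H)$ is affine, so the usual description of a minimum of affine functions applies. It is taken for granted in [6], and we prove it for completeness.

**Proposition 2.** *The number of effective mixtures is at most $2^{N_{\rm hid}}$. Equality holds if and only if every hidden configuration is the unique minimizer of $E(\mathbf v,\cdot)$ for some $\mathbf v$.*

### 3.2 The Number of Effective Mixtures of an sDBM

#### 3.2.1 Hidden Layers as Binary Digits

Assume that no hidden layer is wider than the visible layer. Pad each $\mathbf h^{(k)}$ with constant zeros to a vector in $\mathbb R^{N_0}$. With the place values $a_k=2^{-k}$, set

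$$
\mathbf c(\mathcal H)=\sum_{k=1}^{L}a_k\mathbf h^{(k)},\qquad
E(\mathbf v,\mathcal H)=\|\mathbf v-\mathbf c(\mathcal H)\|^2-\|\mathbf v\|^2.\tag{2}
$$

Minimizing this energy over $\mathcal H$ rounds $\mathbf v$ to the nearest of the points $\mathbf c(\mathcal H)$.

#### 3.2.2 Main Result

**Theorem 3.** *If $N_k\le N_{\rm vis}$ for all $k$, then some choice of parameters gives the sDBM exactly $2^{N_{\rm hid}}$ effective mixtures. In particular, $L$ hidden layers of $M\le N_{\rm vis}$ units attain $2^{ML}$.*

The second sentence is Theorem 11 of [6]. The key to the proof is that each coordinate of $\mathbf c$ contains at most one unit from each layer. Squaring it therefore creates no connection within a layer. Each configuration then wins at its own point, where its distance is zero.

For example, take one visible unit and two hidden layers of one unit each. The points are $0,\frac14,\frac12,\frac34$, and their energies are

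$$
0,\qquad \tfrac1{16}-\tfrac12v,\qquad \tfrac14-v,\qquad \tfrac9{16}-\tfrac32v .
$$

The minimum passes from each line to the next at the midpoints $\frac18,\frac38,\frac58$, which gives four regions.

## 4 Remarks

The conclusion is unaffected by two stricter readings of the problem. First, all the points $\mathbf c(\mathcal H)$ lie in $[0,1)^{N_0}$, and each region is a convex open neighborhood of its point. The count is therefore the same if $\mathbf v$ is confined to the unit cube. Second, the proof rests on finitely many strict inequalities, which survive small changes of the parameters. Hence every weight allowed by (1) can be taken to be nonzero.

### 4.1 Relation to the Recursive Construction

Take one visible unit and replace the place values by $a_k=2^{k-1}$. Algorithm 1 of [6] produces visible-to-hidden weights $a_k$, hidden-to-hidden weights $-a_ka_l$, and hidden biases $\frac12a_k(1-a_k)$. In terms of (2), its energy is

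$$
\tfrac12c^2-\left(v+\tfrac12\right)c=\tfrac12E\left(v+\tfrac12,\mathcal H\right).
$$

So the two constructions agree up to scaling, a shift of $v$, and the order of the layers. The tangency that [6, Lemma 9] establishes by induction amounts to the statement that a square is nonnegative and vanishes at one point.

### 4.2 Layer Widths

The hypothesis of Theorem 3 cannot be weakened.

**Proposition 4.** *If $N_k>N_{\rm vis}$ for some $k$, then the sDBM has fewer than $2^{N_{\rm hid}}$ effective mixtures for every choice of parameters.*

For RBMs this is known; see [5, Section 3.1] and [6, Theorem 5]. The same reasoning applies to one layer of an sDBM when the other hidden layers are held fixed.

### 4.3 Magnitudes of the Weights

The proof of Theorem 3 uses only one property of the place values, namely that their subset sums are distinct. Section 4.1 of [6] regards weights of several orders of magnitude as essential, but nearly equal place values can also have this property.

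**Proposition 5.** *For every $\varepsilon\in(0,1]$, the parameters in Theorem 3 can be chosen so that every nonzero weight has absolute value in $[2,\,2(1+\varepsilon)^2]$.*

The different scales now appear in the differences between the weights. The proposition concerns only the count of regions, and says nothing against the practical value of the regularization proposed in [6].

## 5 Conclusion

An sDBM can round its visible vector to $L$ binary digits per coordinate, with one hidden layer for each digit position. The linear regions of its hard-min free energy are then the rounding cells, one for each hidden configuration. This proves Kiwaki's theorem. Together with Proposition 4, it shows that the bound $2^{N_{\rm hid}}$ is attainable exactly when no hidden layer is wider than the visible layer.

## A Proofs

### A.1 On Linear Regions

**Proposition 2.** *The number of effective mixtures is at most $2^{N_{\rm hid}}$. Equality holds if and only if every hidden configuration is the unique minimizer of $E(\mathbf v,\cdot)$ for some $\mathbf v$.*

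*Proof.* Let $g_1,\dots,g_K$ be the distinct functions among the $E(\cdot,\mathcal H)$, and let $R_i$ be the set where $g_i$ is strictly smaller than all the others. The sets $R_i$ are disjoint, open and convex, and $\hat F=g_i$ on $R_i$.

Suppose that $\hat F$ is affine on a nonempty open set $U$. Finitely many hyperplanes cannot cover $U$, so this affine function is some $g_i$. For $j\ne i$, the nonzero affine function $g_j-g_i$ is nonnegative on the open set $U$, and hence positive there. Thus $U\subseteq R_i$.

The linear regions are therefore exactly the nonempty $R_i$. There are at most $K\le2^{N_{\rm hid}}$ of them. There are $2^{N_{\rm hid}}$ precisely when all configurations give different functions and no $R_i$ is empty, which is the stated condition. ∎

### A.2 On the Number of Effective Mixtures of an sDBM

**Theorem 3.** *If $N_k\le N_{\rm vis}$ for all $k$, then some choice of parameters gives the sDBM exactly $2^{N_{\rm hid}}$ effective mixtures. In particular, $L$ hidden layers of $M\le N_{\rm vis}$ units attain $2^{ML}$.*

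*Proof.* Take $E(\mathbf v,\mathcal H)=\|\mathbf v-\mathbf c(\mathcal H)\|^2-\|\mathbf v\|^2$ as in (2). Since $h^2=h$ for a binary unit, expanding gives

$$
E(\mathbf v,\mathcal H)=\sum_{j=1}^{N_0}\Bigg(\sum_{k=1}^La_k^2\,h^{(k)}_j+2\sum_{1\le l<k\le L}a_ka_l\,h^{(k)}_jh^{(l)}_j-2\sum_{k=1}^La_k\,h^{(k)}_jv_j\Bigg)\tag{3}
$$

for all real $\mathbf v$. Every product joins two different layers, so this is an sDBM energy.

The $k$th binary digit of the $j$th coordinate of $\mathbf c(\mathcal H)$ is $h^{(k)}_j$, so different configurations have different points. At $\mathbf v=\mathbf c(\mathcal H)$, every $\mathcal H'\ne\mathcal H$ therefore satisfies

$$
E(\mathbf v,\mathcal H')-E(\mathbf v,\mathcal H)=\|\mathbf c(\mathcal H)-\mathbf c(\mathcal H')\|^2>0 .
$$

Thus each configuration is the unique minimizer at its own point, and Proposition 2 gives $2^{N_{\rm hid}}$ regions. ∎

### A.3 On Widths and Weights

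The following two proofs are not needed for Theorem 3.

**Proposition 4.** *If $N_k>N_{\rm vis}$ for some $k$, then the sDBM has fewer than $2^{N_{\rm hid}}$ effective mixtures for every choice of parameters.*

*Proof.* Consider the configurations in which all hidden layers except the $k$th are zero. Their energy is

$$
-\mathbf b^{(0)}\cdot\mathbf v-\sum_{i=1}^{N_k}h^{(k)}_iz_i(\mathbf v),\qquad\text{where } z_i(\mathbf v)=b^{(k)}_i+\sum_{j=1}^{N_0}W^{(k,0)}_{i,j}v_j .
$$

If one of them is the unique minimizer at $\mathbf v$, then flipping unit $i$ shows that $z_i(\mathbf v)>0$ when $h^{(k)}_i=1$, and $z_i(\mathbf v)<0$ when $h^{(k)}_i=0$.

Since $N_k>N_0$, the gradients of the $z_i$ are linearly dependent. So $\sum_i\lambda_iz_i$ equals a constant $\gamma$ for some $\boldsymbol\lambda\ne\mathbf 0$. If the configuration whose active units are $\{i:\lambda_i>0\}$ is a unique minimizer somewhere, then $\gamma>0$. If the one whose active units are $\{i:\lambda_i<0\}$ is a unique minimizer somewhere, then $\gamma<0$. At least one of the two is thus never a unique minimizer, and Proposition 2 applies. ∎

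**Proposition 5.** *For every $\varepsilon\in(0,1]$, the parameters in Theorem 3 can be chosen so that every nonzero weight has absolute value in $[2,\,2(1+\varepsilon)^2]$.*

*Proof.* Use $a_k=1+\varepsilon2^{-k}$ in (2). The fractional part of the $j$th coordinate of $\mathbf c(\mathcal H)$ is $\varepsilon\sum_k2^{-k}h^{(k)}_j$, which determines all the $h^{(k)}_j$. The points $\mathbf c(\mathcal H)$ are again distinct, so the proof of Theorem 3 applies. By (3), the nonzero weights are $2a_k$ and $-2a_ka_l$, and their absolute values lie in the stated interval. ∎
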